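# A two-sided Euler-extrapolated iteration for complex linear systems whose numerical range excludes zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Li analyzed the lopsided modified Euler-extrapolated Hermitian and skew-Hermitian splitting (LME-HS) method for $(W+iT)x=b$, assuming that $W$ and $T$ are commuting symmetric matrices, positive definite and positive semi-definite, respectively. We treat all real $W,T$ for which zero lies outside the numerical range of $W+iT$. A convex cone $K$ containing their joint numerical range determines a number $\rho_K<1$. When $\rho_K>0$, an iteration using one real factorization converges with factor $\rho_K$ per real solve. This factor is optimal in the worst case among deterministic algorithms that multiply by real combinations of $W,W^T,T,T^T$ and solve with positive definite ones, even if products are not counted. For sectorial real and imaginary parts we obtain the factor, the parameters and a short recurrence in closed form. If one of the sector angles is positive, the factor is strictly smaller than that of every such algorithm without transposes.

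*2020 Mathematics Subject Classification.* **65F10**, 15A60, 65Y20.

*Keywords.* complex linear system, Euler extrapolation, joint numerical range, convergence analysis, optimal convergence factor.

## 1 Introduction

We study the linear system

$$Ax\equiv(W+iT)x=b,\qquad W,T\in\mathbb R^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

under the single assumption

$$v^*Av\ne0\quad\text{for all nonzero }v\in\mathbb C^n. \tag{1.2}$$

The matrices $W$ and $T$ need not be symmetric or commute. We write $\mathcal H(M)=(M+M^*)/2$, and call a real matrix $P$ positive definite when $\mathcal H(P)$ is. Arithmetic is exact throughout.

Symmetric systems of this form come from damped vibration and wave problems. Convection or gyroscopic terms destroy the symmetry. In both cases it is attractive to factorize only real matrices.

The symmetric case has a large literature. Axelsson and Kucherov [1] reduced it to real systems. Bai, Benzi and Chen introduced the MHSS and PMHSS methods [2, 3]. Salkuyeh, Hezari and Edalatpour developed the GSOR and preconditioned GSOR (PGSOR) methods [4, 5]. Li and Ma [6] split the system after multiplying it by an Euler factor $e^{-i\theta}$, which gives the E-HS method. Xie and Li [7] combined such a step with a solve with $W$ to obtain the LME-HS method. Their Theorems 3.1 and 3.2 describe its convergence through the extreme eigenvalues $\mu_{\min},\mu_{\max}$ of $W^{-1}T$. They assume that $W$ is symmetric positive definite, $T$ is symmetric positive semi-definite and $WT=TW$. The best factor known to us in terms of these two eigenvalues is that of PGSOR [5, Theorem 2.4], which per real solve equals

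$$\tan\frac{\arctan\mu_{\max}-\arctan\mu_{\min}}4. \tag{1.3}$$

Convergent splittings for nonsymmetric real or imaginary parts appear in [8, 9], and iterations under phase conditions are studied in [10]. The recent papers [11, 12] examine the role of transposes when matrix-vector products are counted. We know of no earlier determination of the best factor per real solve for nonsymmetric $W$ and $T$.

Our main result, Theorem 3.2, replaces all the hypotheses of [7] by (1.2). It gives the exact worst-case factor over all systems whose joint numerical range lies in a given cone, for the deterministic algorithms specified in Section 3. In the setting of [7] it recovers (1.3) and shows that this value cannot be improved by those algorithms.

As an example beyond that setting, let $W+T$ be positive definite, and let the numerical ranges of $W$ and $T$ lie in the sectors $|\arg z|\le\alpha_1$ and $|\arg z|\le\alpha_2$, where $\alpha_1+\alpha_2<\pi/2$. The optimal factor is then

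$$\sqrt{\cos^2\alpha_1+\cos^2\alpha_2}-\sqrt{\cos^2\alpha_1+\cos^2\alpha_2-1}. \tag{1.4}$$

LME-HS, E-HS, GSOR, PGSOR and their transpose-free Krylov accelerations use only the pencil spanned by $W$ and $T$. We prove that such methods have a strictly larger worst-case factor when $\alpha_1+\alpha_2>0$. For $\alpha_1=\alpha_2=\pi/4-\epsilon/2$, their factor is at least $1-\epsilon+O(\epsilon^2)$, while (1.4) is $1-\sqrt\epsilon+O(\epsilon)$.

We borrow three ideas besides the Euler factor. Summing a power series after an analytic change of variable underlies the methods of Niethammer and Varga [13] and of Eyre and Milton [14]; see also [15]. Lemma 3.1 adapts the duality for extremal analytic discs of Lempert [16], whose dual objects for tube domains are ellipses, as shown by Zając [17]. The orthogonal adversary in Lemma 3.3 follows Nemirovsky [18].

Section 2 defines the method. Section 3 proves convergence and optimality and computes the parameters. Section 4 evaluates the results on three examples, and Section 5 concludes.

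## 2 The two-sided Euler-extrapolated iteration method

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. For $y=(w,t)\in\mathbb C^2$ put $a(y)=w+it$. A closed convex cone $K\subset\mathbb C^2$, $K\neq\{0\}$, is *admissible* if it is invariant under complex conjugation and

$$\operatorname{Re}\big(e^{-i\vartheta}a(y)\big)\ge c\|y\|_2\qquad(y\in K) \tag{2.1}$$

for some $\vartheta\in\mathbb R$ and $c>0$. By (2.1), the set $K^\times=K\setminus\{0\}$ is closed under addition. Let $\mathcal C(K)$ consist of the real pairs $(W,T)$, of any order, such that

$$(v^*Wv,\;v^*Tv)\in K^\times\quad\text{for all complex }v\ne0 .$$

These pairs satisfy (1.2). Conversely, (1.2) and the convexity of the numerical range make $\mathcal H(e^{-i\vartheta}A)$ positive definite for some $\vartheta$. The closed convex cone generated by the points $(v^*Wv,v^*Tv)$ is then admissible. Thus every system satisfying (1.2) belongs to some $\mathcal C(K)$. The cone takes the place of the interval $[\mu_{\min},\mu_{\max}]$ in [7]. From now on $K$ is admissible.

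Let $\mathcal L$ be the real space of forms

$$\ell(w,t)=l_1w+l_2\bar w+l_3t+l_4\bar t,\qquad l_j\in\mathbb R .$$

These are exactly the real-linear maps $\ell:\mathbb C^2\to\mathbb C$ with $\ell(\bar y)=\overline{\ell(y)}$. Each form gives a real matrix $\ell[W,T]=l_1W+l_2W^T+l_3T+l_4T^T$, and

$$v^*\ell[W,T]v=\ell(v^*Wv,v^*Tv). \tag{2.2}$$

An *Euler family of radius* $r\in(0,1)$ is a power series $p_\zeta=\sum_{k\ge0}\zeta^kp_k$, with $p_k\in\mathcal L$, that converges in $\mathbb D$ and satisfies, for some $\theta\in\mathbb R$,

$$\operatorname{Re}p_\zeta(y)>0,\qquad p_{ir}(y)=e^{-i\theta}a(y)\qquad(\zeta\in\mathbb D,\ y\in K^\times). \tag{2.3}$$

For $(W,T)\in\mathcal C(K)$ put $P_k=p_k[W,T]$ and $P(\zeta)=\sum_k\zeta^kP_k$. By (2.2), $\mathcal H(P(\zeta))$ is positive definite in $\mathbb D$ and $P(ir)=e^{-i\theta}A$. The two-sided Euler-extrapolated (TSE) method expands the solution about $\zeta=0$, where all coefficients are real.

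**Algorithm 2.1 (The TSE method).** Choose an Euler family of radius $r$. Write $e^{-i\theta}b=f+ig$ with $f,g$ real, and set $f_0=f$, $f_1=g/r$, and $f_k=0$ for all other $k$. Starting from $x^{(0)}=0$, compute for $k=0,1,2,\dots$

$$\begin{cases}P_0u_k=f_k-\sum_{j=1}^kP_ju_{k-j},\\ x^{(k+1)}=x^{(k)}+(ir)^ku_k.\end{cases} \tag{2.4}$$

A nonzero initial guess is handled by applying the method to its residual. Each step needs one solve with the fixed real positive definite matrix $P_0$ and a real right-hand side. After collecting terms, it also needs one product with each of $W,W^T,T,T^T$. If the family is a polynomial, the recurrence has fixed length.

## 3 Convergence analysis and optimality

We first find the radii for which Euler families exist. A *test ellipse of radius* $r\in(0,1)$ is a nonzero Laurent polynomial

$$y(\zeta)=(w(\zeta),t(\zeta))=y_{-1}\zeta^{-1}+y_0+y_1\zeta,\qquad y_{-1},y_0,y_1\in\mathbb R^2,$$

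such that $y(\mathbb T)\subset K$ and $a(y(ir))=0$. Define

$$\rho_K=\sup\{r:\ K\text{ has a test ellipse of radius }r\},$$

with $\rho_K=0$ if there is none. For fixed $r$, the condition involves only six real unknowns.

**Lemma 3.1.** For every $r\in(0,1)$, the cone $K$ has a polynomial Euler family of radius $r$ or a test ellipse of radius $r$.

*Proof.* Consider the Banach space of continuous maps $\zeta\mapsto F_\zeta$ from $\mathbb T$ to the real dual of $\mathbb C^2$. The maps with $F_\zeta>0$ on $K^\times$ for all $\zeta$ form a nonempty open convex cone $\mathcal O$. Let $\mathcal P$ be the real space of polynomials $p_\zeta$ with coefficients in $\mathcal L$ and $p_{ir}\in\mathbb Ca$.

Suppose that $\operatorname{Re}p\in\mathcal O$ for some $p\in\mathcal P$. The minimum principle extends the positivity to $\mathbb D$. In particular $p_{ir}\ne0$, and a positive multiple of $p$ is an Euler family.

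Otherwise, the Hahn–Banach and Riesz theorems give a nonzero $\mathbb C^2$-valued measure $\nu$ on $\mathbb T$ such that $F\mapsto\int F_\zeta(d\nu(\zeta))$ is nonnegative on $\mathcal O$ and zero on $\operatorname{Re}\mathcal P$. If $\varphi\ge0$ is continuous and $\lambda$ is a real functional that is nonnegative on $K$, then $\varphi\lambda$ lies in the closure of $\mathcal O$. Hence $\int\varphi\,d\nu\in K$ for all such $\varphi$. By (2.1), this also gives $\nu(\mathbb T)\in K^\times$.

Replace $\nu$ by the measure $E\mapsto\nu(E)+\overline{\nu(\{\bar\zeta:\zeta\in E\})}$, which has the same properties. Since $p_{\bar\zeta}(\bar y)=\overline{p_\zeta(y)}$, we now have

$$\int p_\zeta(d\nu(\zeta))=0\qquad(p\in\mathcal P). \tag{3.1}$$

Put $\omega(\zeta)=(\zeta^2+r^2)(\zeta^{-2}+r^2)$, which is positive on $\mathbb T$. For $k\ge2$ and $\ell\in\{w,\bar w,t,\bar t\}$, the polynomial $\zeta^k\omega(\zeta)\ell$ belongs to $\mathcal P$. So (3.1) yields $\int\zeta^k\omega\,d\nu=0$ for $|k|\ge2$. Therefore

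$$\omega\,d\nu=y(\zeta)\frac{|d\zeta|}{2\pi},\qquad y(\zeta)=y_{-1}\zeta^{-1}+y_0+y_1\zeta\not\equiv0 .$$

The values of $y$ on $\mathbb T$ lie in $K$, and its coefficients are real by the symmetry of $\nu$.

If $h$ is a real Laurent polynomial and $\zeta h$ is a polynomial, the residues at $\pm ir$ give

$$\int\frac h\omega\,\frac{|d\zeta|}{2\pi}=\frac1{2\pi i}\oint\frac{\zeta h(\zeta)\,d\zeta}{(\zeta^2+r^2)(1+r^2\zeta^2)}=\frac{\operatorname{Re}h(ir)}{1-r^4}.$$

Apply (3.1) to $w+\zeta t/r$ and $-t+\zeta w/r$, whose values at $ir$ are $a$ and $ia$. We obtain $\operatorname{Re}a(y(ir))=\operatorname{Re}\,ia(y(ir))=0$. Thus $y$ is a test ellipse. Q.E.D.

**Lemma 3.2.** A test ellipse has no zero on $\mathbb T$, and $\rho_K<1$. If $\rho_K>0$, then $K$ has both a test ellipse and an Euler family of radius $\rho_K$.

*Proof.* Suppose a test ellipse vanishes at $\zeta_0\in\mathbb T$. The nonnegative function $\operatorname{Re}(e^{-i\vartheta}a(y(\zeta)))$ on $\mathbb T$ then vanishes to second order at $\zeta_0$. By (2.1), so does $y$. The polynomial $\zeta a(y(\zeta))$ has degree at most two, a double zero at $\zeta_0$ and a zero at $ir$. It is therefore zero, and (2.1) gives $y\equiv0$, a contradiction.

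Let $\rho_K>0$. Take test ellipses with normalized coefficients and radii tending to $\rho_K$. A subsequence converges to some $y\not\equiv0$ with $y(\mathbb T)\subset K$ and $a(y(i\rho_K))=0$. If $\rho_K=1$, then $y(i)=y(-i)=0$. Hence $y(\zeta)+y(-\zeta)=2y_0=0$, which forces $y\equiv0$. So $\rho_K<1$, and $y$ is the required ellipse.

For each $r\in(\rho_K,1)$, Lemma 3.1 provides an Euler family $p^{(r)}$. Compose it with the real orthogonal projection onto the real span of $K$. This preserves the definition, because the projection commutes with conjugation. For $y\in K^\times$, the function $\zeta\mapsto p^{(r)}_\zeta(y)$ has positive real part and has modulus $|a(y)|$ at $ir$. These functions are therefore locally uniformly bounded as $r\downarrow\rho_K$.

Apply Montel's theorem on a basis of the span chosen from $K$. It gives a limit $p$, with coefficients in $\mathcal L$, such that $\operatorname{Re}p_\zeta\ge0$ and $p_{i\rho_K}=e^{-i\theta}a$ on $K$.

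It remains to prove strict positivity. If $\operatorname{Re}p_\zeta(y)$ vanishes somewhere in $\mathbb D$ for some $y\in K^\times$, then $p_\zeta(y)$ is an imaginary constant. Thus $p_\zeta(\bar y)=\overline{p_{\bar\zeta}(y)}=-p_\zeta(y)$, so $a(y+\bar y)=0$. This contradicts (2.1). Q.E.D.

For a symmetric positive definite matrix $G$, write $\|v\|_G=(v^*Gv)^{1/2}$.

**Theorem 3.1.** Let $(W,T)\in\mathcal C(K)$, use an Euler family of radius $r$ in Algorithm 2.1, and put $G=\mathcal H(P_0^{-1})$. Then, for all $N\ge1$,

$$\|b-Ax^{(N)}\|_G\le\frac{2\sqrt{1+r^2}}{1-r}\,r^{N-1}\,\|b\|_G. \tag{3.2}$$

In the Euclidean norm the bound holds with the extra factor $\sqrt{\operatorname{cond}_2(G)}$. This factor can be omitted if $W$ and $T$ are normal and commute.

*Proof.* Put $z=ir$ and $X(\zeta)=P(\zeta)^{-1}=\sum_k\zeta^kX_k$. Denote the tail $\sum_{k\ge N}z^kX_k$ by $X^{[N]}$. Recurrence (2.4) says that $\sum_k\zeta^ku_k=X(\zeta)(f+\zeta g/r)$. At $\zeta=z$ this equals $A^{-1}b$. Hence

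$$e^{-i\theta}(b-Ax^{(N)})=P(z)\big(X^{[N]}f+iX^{[N-1]}g\big). \tag{3.3}$$

The function $Y=G^{-1/2}XG^{-1/2}$ has positive definite Hermitian part in $\mathbb D$, and $\mathcal H(Y(0))=I$. By the matrix Riesz–Herglotz theorem,

$$Y(\zeta)=S+\int_{\mathbb T}\frac{\xi+\zeta}{\xi-\zeta}\,dE(\xi),$$

where $S^*=-S$ and $E$ is a positive semi-definite matrix measure of total mass $I$. Consequently, for $N\ge1$,

$$Y^{[N]}=2z^N\int\frac{\xi^{1-N}}{\xi-z}\,dE,\qquad \mathcal H(Y(z))=(1-r^2)\int\frac{dE}{|\xi-z|^2}\succeq\frac{1-r}{1+r}I .$$

Take unit vectors $u,v'$, and put $v=(Y(z)^*)^{-1}v'$ and $h=\operatorname{Re}v^*Y(z)v$. Then $h\le\|v\|_2$ and $\|v\|_2^2\le h(1+r)/(1-r)$, so $h\le(1+r)/(1-r)$. The Cauchy–Schwarz inequality for $E$ gives

$$|v'^*Y(z)^{-1}Y^{[N]}u|=|v^*Y^{[N]}u|\le2r^N\Big(\frac h{1-r^2}\Big)^{1/2}\le\frac{2r^N}{1-r}.$$

Thus $\|Y(z)^{-1}Y^{[N]}\|_2\le2r^N/(1-r)$, which is trivially true for $N=0$ as well. Since $G^{1/2}P(z)X^{[N]}=Y(z)^{-1}Y^{[N]}G^{1/2}$, equation (3.3) implies

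$$\|b-Ax^{(N)}\|_G\le\frac{2r^{N-1}}{1-r}\big(r\|f\|_G+\|g\|_G\big).$$

Because $G$ is real, $\|f\|_G^2+\|g\|_G^2=\|b\|_G^2$, and (3.2) follows.

The first Euclidean bound follows by equivalence of norms. If $W$ and $T$ are normal and commute, the real matrix $G$ commutes with $A$ and all $P_k$, and we apply (3.2) to $G^{-1/2}b$. Q.E.D.

We now specify the competing methods. A *real-solve algorithm with $N$ solves* is a deterministic procedure that receives $K$ and $b$ and returns a vector $\tilde x\in\mathbb C^n$. It accesses $(W,T)\in\mathcal C(K)$ only through two kinds of queries:

- a product $\ell[W,T]v$;
- a solve $\ell[W,T]^{-1}v$, where $\ell[W,T]$ must be positive definite.

The form $\ell\in\mathcal L$ and the vector $v\in\mathbb C^n$ may depend on all earlier answers. There are at most $N\geq1$ solves and at most $M$ products, where $M$ is arbitrary but independent of the system. All other computation is free. Notice that the factorization may change at every solve, and that a complex right-hand side counts only once. A *pencil algorithm* is a real-solve algorithm that uses only the forms $l_1w+l_3t$.

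In the lower bounds, $G$ denotes either $I$ or $\mathcal H(p_0[W,T]^{-1})$, for any fixed $p_0\in\mathcal L$ with positive real part on $K^\times$. The $L^2$ norm refers to normalized arc length on $\mathbb T$.

**Lemma 3.3.** Let $y=(w,t):\mathbb T\setminus\{\pm1\}\to K^\times$ be bounded and continuous, with $y(\bar\zeta)=\overline{y(\zeta)}$. Let $\mathcal V$ be the real span of $w,\bar w,t,\bar t$, or the real span of $w,t$ in the case of pencil algorithms. Assume that each nonzero member of $\mathcal V$ is nonzero almost everywhere. Let $\mathcal V^j$ be the complex span of the products of $j$ members of $\mathcal V$, with $\mathcal V^0=\mathbb C$, and put

$$\Delta_N=\inf\Big\|1-\frac{(w+it)q}{d_1\cdots d_N}\Big\|_{L^2}. \tag{3.4}$$

The infimum is over $q\in\mathcal V^{N-1}$ and nonzero $d_j\in\mathcal V$ with $\operatorname{Re}d_j\ge0$.

Then, for every algorithm of the corresponding kind with $N$ solves and every $\varepsilon\in(0,1)$, there are a commuting normal pair in $\mathcal C(K)$ and a real $b\ne0$ such that

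$$\|b-A\tilde x\|_G\ge(1-\varepsilon)\Delta_N\|b\|_G .$$

*Proof.* By (2.1), applied to $y+\bar y$, the form $w\cos\vartheta+t\sin\vartheta$ has positive real part on $K^\times$. So the infimum is over a nonempty set, and we may add dummy solves until there are exactly $N$.

*Step 1: discretization.* Let $Z_m=\{\zeta:\zeta^{2m}=-1\}$, and let $\|\cdot\|_m$ be the root mean square on $Z_m$. Define $\Delta_{N,m}\le1$ as in (3.4), using this norm and the condition $\operatorname{Re}d_j>0$ on $Z_m$. We claim that

$$\liminf_{m\to\infty}\Delta_{N,m}\ge\Delta_N. \tag{3.5}$$

Along a subsequence realizing the lower limit, take functions $h/d$ whose norms are within $1/m$ of the infimum. Here $d=d_1\cdots d_N$ and $h=d-(w+it)q$, and each $d_j$ is scaled to have supremum norm one. Then $\|h\|_m$ is bounded. On the finite-dimensional space $\mathcal V^N$, the discrete inner products converge to the $L^2$ inner product, so $h$ stays bounded in that space.

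Pass to a subsequence on which $h$ and all $d_j$ converge uniformly. The limits give a competitor in (3.4). For every $\eta>0$, convergence of Riemann sums shows that they satisfy

$$\int\frac{|h|^2}{|d|^2+\eta}\,\frac{|d\zeta|}{2\pi}\le\liminf_m\Delta_{N,m}^2 .$$

Letting $\eta\downarrow0$ proves (3.5).

*Step 2: the matrices.* Let $C$ be the real orthogonal skew-circulant shift of order $2m$. Its spectrum is $Z_m$, and $\|\varphi(C)e_1\|_2=\|\varphi\|_m$ for every function $\varphi$ on $Z_m$. With $\Lambda=\operatorname{diag}(1,2,\dots,2^{J-1})$, put

$$W_0=\Lambda\otimes w(C),\qquad T_0=\Lambda\otimes t(C),\qquad b_0=G_0^{-1/2}(\mathbf 1\otimes e_1),$$

where $G_0$ is the matrix $G$ of this pair. The pair is real, commuting and normal. Its joint eigenvalues lie in $K^\times$, so it belongs to $\mathcal C(K)$. Moreover, $\ell[W_0,T_0]=\Lambda\otimes(\ell\circ y)(C)$.

Suppose that $k$ queries have been made, of which $l$ were solves with symbols $\ell\circ y=d_1,\dots,d_l$. Define

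$$\mathcal K=\sum_{j=-l}^{k-l}\Big\{\Big(\Lambda^j\otimes\frac q{d_1\cdots d_l}(C)\Big)b_0:\ q\in\mathcal V^{l+j}\Big\}.$$

This space contains $b_0$ and is invariant under conjugation. After another query, the new space contains both the old space and its image under the queried operator.

*Step 3: the adversary.* Let $(\hat W,\hat T)$ be a direct sum of copies of $(W_0,T_0)$. Take enough copies that the space $\mathcal N$ of all copies except the first has dimension at least $4(N+M)+3$. Give the algorithm $b=b_0\oplus0$.

We maintain a real isometry $U$, defined on a subspace and extended complex-linearly, with $Ub=b$ and range in $\mathcal K\oplus\mathcal N$. Initially its domain is the span of $b$.

When a vector $v$ is queried, extend $U$ to $\operatorname{Re}v$ and $\operatorname{Im}v$. Do so by sending the new orthonormal directions to real unit vectors of $\mathcal N$ orthogonal to the current range. Compute $\hat u=\ell[\hat W,\hat T]^{\pm1}Uv$, which lies in the updated space $\mathcal K\oplus\mathcal N$. Extend $U$ isometrically so as to add $\operatorname{Re}\hat u$ and $\operatorname{Im}\hat u$ to its range, and answer $U^{-1}\hat u$. At the end, extend $U$ to $\tilde x$ in the same way as to a query vector. The domain never has dimension above $4(N+M)+3$, so all these extensions are possible.

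At any stage we can complete $U$ to an orthogonal matrix. The answers given so far are then correct for $W=U^T\hat WU$ and $T=U^T\hat TU$. In particular, each requested solve has $\operatorname{Re}d_j>0$ on $Z_m$. For the final pair, the first block of $U\tilde x$ is some $x_0\in\mathcal K$. With $A_0=W_0+iT_0$, we have

$$\|b-A\tilde x\|_G\ge\|G_0^{1/2}(b_0-A_0x_0)\|_2,\qquad\|b\|_G=\sqrt J .$$

*Step 4: removing the products.* Put $D=N+M+1$. Since $G_0$ commutes with all the matrices $\Lambda^j\otimes\varphi(C)$,

$$G_0^{1/2}(b_0-A_0x_0)=\sum_{|j|\le D}\Lambda^j\mathbf 1\otimes R_j(C)e_1, \tag{3.6}$$

where $R_0=1-(w+it)q/(d_1\cdots d_N)$ for some $q\in\mathcal V^{N-1}$. For $J>4D$, let $\mathbf c\in\mathbb R^J$ be the coefficient vector of the polynomial

$$(1+z+\dots+z^{J-2D-1})\prod_{0<|j|\le D}\frac{z-2^j}{1-2^j}.$$

Then $\mathbf c^T\mathbf 1=J-2D$, and $\mathbf c^T\Lambda^j\mathbf 1=0$ for $0<|j|\le D$. All but at most $4D$ entries of $\mathbf c$ equal one, and the others are bounded independently of $J$. Hence $\|\mathbf c\|_2^2=J+O(1)$. Applying $\mathbf c^T\otimes I$ to (3.6) gives

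$$\frac{\|b-A\tilde x\|_G}{\|b\|_G}\ge\frac{J-2D}{\sqrt J\,\|\mathbf c\|_2}\,\Delta_{N,m}.$$

By (3.5), it suffices to take $m$ and $J$ large. Q.E.D.

**Theorem 3.2.** Let $K$ be admissible. Then $\rho_K<1$, and the following statements hold.

1) For every positive $r\in[\rho_K,1)$, there is a TSE method that satisfies (3.2) on all of $\mathcal C(K)$. If $r>\rho_K$, it can be chosen with a recurrence of fixed length.

2) For every real-solve algorithm with $N$ solves and every $\varepsilon\in(0,1)$, there are a commuting normal pair in $\mathcal C(K)$ and a real $b\ne0$ such that

$$\|b-A\tilde x\|_G\ge(1-\varepsilon)\sqrt{1-\rho_K^2}\;\rho_K^N\,\|b\|_G. \tag{3.7}$$

*Proof.* Part 1) follows from Lemmas 3.1 and 3.2 and Theorem 3.1.

For part 2) we may assume $r=\rho_K>0$. By Lemma 3.2, a test ellipse of radius $r$ exists and satisfies the hypotheses of Lemma 3.3. Let $R\in L^2$ be a competitor in (3.4).

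Each $\zeta d_j(\zeta)$ is a nonzero real polynomial of degree at most two, nonnegative at $1$ and nonpositive at $-1$. It has a zero in $[-1,1]$, so all its zeros are real. At most one lies in $(-1,1)$, counting multiplicity, since two such zeros would give values of the same strict sign at $\pm1$. Also $\zeta^N(w+it)q$ is a polynomial. Thus $R$ is rational, has at most $N$ poles $\lambda_j$ in $\mathbb D$, all real, and satisfies $R(ir)=1$. It has no pole on $\mathbb T$ because $R\in L^2$.

Put $B(\zeta)=\prod_j(\zeta-\lambda_j)/(1-\lambda_j\zeta)$. Then $RB$ lies in the Hardy space $H^2$, and

$$|B(ir)|^2=\prod_j\frac{r^2+\lambda_j^2}{1+r^2\lambda_j^2}\ge r^{2N}.$$

Every $F\in H^2$ satisfies $|F(z)|\le\|F\|_{L^2}/\sqrt{1-|z|^2}$. Therefore

$$\|R\|_{L^2}=\|RB\|_{L^2}\ge\sqrt{1-r^2}\,r^N, \tag{3.8}$$

and Lemma 3.3 gives (3.7). Q.E.D.

We next compute the optimal parameters for sectorial classes. Fix angles $\phi_1<\phi_2$ and $\alpha_1,\alpha_2\in[0,\pi/2)$ such that

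$$\delta+\gamma<\pi,\qquad\text{where }\delta=\phi_2-\phi_1,\quad\gamma=\alpha_1+\alpha_2 .$$

Let $S(\alpha)$ be the closed sector $|\arg z|\le\alpha$, including zero, and put

$$K=\{z_1(\cos\phi_1,\sin\phi_1)+z_2(\cos\phi_2,\sin\phi_2):\ z_j\in S(\alpha_j)\}. \tag{3.9}$$

Here $a=e^{i\phi_1}z_1+e^{i\phi_2}z_2$. The arguments of the two terms lie in an interval of length $\max\{2\alpha_1,2\alpha_2,\delta+\gamma\}<\pi$, so $K$ is admissible. The coordinates $z_1,z_2$ are real combinations of $w,t$. The class $\mathcal C(K)$ consists of the systems

$$A=e^{i\phi_1}W_1+e^{i\phi_2}W_2,$$

where $W_j$ is real with numerical range in $S(\alpha_j)$, and $W_1+W_2$ is positive definite.

**Theorem 3.3.** For the cone (3.9), put

$$s=\frac{\sqrt{\cos^2\alpha_1+\cos^2\alpha_2+2\cos\alpha_1\cos\alpha_2\cos\delta}}{\sin\delta},\qquad\sigma=\sqrt{s^2-1},\qquad\rho=s-\sigma .$$

Then $s>1$ and $\rho_K=\rho$. Define

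$$\theta_j=\arcsin\frac{\cos\alpha_j}s,\qquad c_j=\sigma\tan\theta_j,\qquad V_j=\frac{W_j-\rho^2W_j^T}{(1+\rho^2)\cos\theta_j}.$$

A TSE method of radius $\rho$ has Euler angle $\theta^*=\phi_1+\theta_1$ and matrix $P_0=V_1+V_2$. It is given by

$$\begin{cases}P_0u_k=P_0^Tu_{k-2}+2(c_1+c_2)h_{k-1}+f_k-2c_2f_{k-1}+f_{k-2},\\ h_k=V_1u_k-V_1^Tu_{k-2}-2c_1h_{k-1}-h_{k-2},\\ x^{(k+1)}=x^{(k)}+(i\rho)^ku_k,\end{cases} \tag{3.10}$$

where vectors with negative index are zero.

*Proof.* As $s$ runs through $[1,\infty)$, the sum $\theta_1+\theta_2$ decreases from $\pi-\gamma$ to zero. So it equals $\delta$ for exactly one $s>1$. There is then a triangle with angles $\theta_1,\theta_2,\pi-\delta$ and opposite sides $\cos\alpha_1,\cos\alpha_2,s\sin\delta$. The cosine rule shows that this $s$ is the one in the statement.

We have $1+\rho^2=2\rho s$, $1-\rho^2=2\rho\sigma$ and $\sigma^2+s^2\tan^2\alpha_j=\cot^2\theta_j$. Hence there are $\beta_j\in[0,\pi/2)$ with

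$$\cos\beta_j=c_j=\sigma\tan\theta_j,\qquad\sin\beta_j=s\tan\alpha_j\tan\theta_j. \tag{3.11}$$

The form corresponding to $V_j$ is $v_j=((\sigma/s)\operatorname{Re}z_j+i\operatorname{Im}z_j)/\cos\theta_j$. On $K$ it takes values in $S(\beta_j)$, and it vanishes only when $z_j=0$. Define

$$p_\zeta=\frac{v_1-\zeta^2\bar v_1}{1+2c_1\zeta+\zeta^2}+\frac{v_2-\zeta^2\bar v_2}{1-2c_2\zeta+\zeta^2}. \tag{3.12}$$

The denominators have their zeros on $\mathbb T$, and the Taylor coefficients lie in $\mathcal L$.

At a point of $K$, write $v_1=m_+e^{i\beta_1}+m_-e^{-i\beta_1}$ with $m_\pm\ge0$. The first term of (3.12) is

$$\sum_\pm m_\pm\frac{e^{\pm i\beta_1}-\zeta}{1+e^{\pm i\beta_1}\zeta},\qquad\text{with real part}\qquad\sum_\pm m_\pm\frac{c_1(1-|\zeta|^2)}{|1+e^{\pm i\beta_1}\zeta|^2}.$$

The second term has the same form with $\beta_2$ and $-\zeta$. Thus $\operatorname{Re}p_\zeta>0$ on $K^\times$. At $\zeta=i\rho$, the numerators and denominators are

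$$v_j+\rho^2\bar v_j=\frac{1-\rho^2}{\cos\theta_j}z_j,\qquad1-\rho^2\pm2i\rho c_j=\frac{1-\rho^2}{\cos\theta_j}e^{\pm i\theta_j}.$$

So $p_{i\rho}=e^{-i\theta_1}z_1+e^{i\theta_2}z_2=e^{-i\theta^*}a$, and $p$ is an Euler family of radius $\rho$. Comparing (3.2) with (3.7) as $N\to\infty$ gives $\rho_K\le\rho$.

For the reverse inequality, take $\epsilon_1=1$, $\epsilon_2=-1$ and

$$z_j(\zeta)=\sin\theta_j\Big[1+\epsilon_j\Big(\cos\beta_j\frac{\zeta+\zeta^{-1}}2-\tan\alpha_j\sin\beta_j\frac{\zeta-\zeta^{-1}}2\Big)\Big].$$

Since $|\sin\beta_j\sin\tau|\le1\pm\cos\beta_j\cos\tau$, we have $z_j(e^{i\tau})\in S(\alpha_j)$. At $\zeta=i\rho$, the two fractions equal $-i\sigma$ and $is$. By (3.11),

$$z_1(i\rho)=-ie^{i\theta_1},\qquad z_2(i\rho)=ie^{-i\theta_2}.$$

Hence $a$ vanishes at $i\rho$, and these functions define a test ellipse of radius $\rho$.

Finally, put $u(\zeta)=\sum_k\zeta^ku_k$, and define $h(\zeta)=\sum_k\zeta^kh_k$ by

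$$(1+2c_1\zeta+\zeta^2)h=(V_1-\zeta^2V_1^T)u .$$

The equation $P(\zeta)u=f_0+\zeta f_1$ becomes

$$(P_0-\zeta^2P_0^T)u=2(c_1+c_2)\zeta h+(1-2c_2\zeta+\zeta^2)(f_0+\zeta f_1).$$

Comparing coefficients gives (3.10). Q.E.D.

Formula (1.4) is the case $\phi_1=0$, $\phi_2=\pi/2$. The next theorem shows that the transposes in (3.10) cannot be dispensed with when $\gamma>0$.

**Theorem 3.4.** For the cone (3.9) and pencil algorithms, part 2) of Theorem 3.2 holds with $\rho_K$ replaced by

$$\rho_0=\tan\frac{\pi\delta}{4(\pi-\gamma)}.$$

Moreover, $\rho_K=\rho_0$ if $\gamma=0$, and $\rho_K<\rho_0$ if $\gamma>0$.

*Proof.* Put $\kappa=2(1-\gamma/\pi)\in(0,2]$. In Lemma 3.3, use the curve with coordinates

$$z_1(e^{i\tau})=|\sin(\tau/2)|^\kappa e^{i\alpha_1\operatorname{sgn}\tau},\qquad z_2(e^{i\tau})=|\cos(\tau/2)|^\kappa e^{-i\alpha_2\operatorname{sgn}\tau},\qquad0<|\tau|<\pi .$$

The quotient $z_2/z_1$ is the boundary function of

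$$\psi(\zeta)=-\Big(\frac{1+\zeta}{1-\zeta}\Big)^\kappa .$$

This function is univalent in $\mathbb D$. On $\overline{\mathbb D}\setminus\{\pm1\}$, it takes negative real values exactly on $(-1,1)$. Also $\psi(-i\rho_0)=-e^{-i\delta}$.

A nonzero member $\lambda z_1+\lambda'z_2$ of $\mathcal V$ is nonzero almost everywhere. If its real part is nonnegative, letting $\tau\to\pi$ and $\tau\to0$ gives $\lambda,\lambda'\ge0$. Each competitor in (3.4) therefore has the form

$$R=1-\frac{(1+e^{i\delta}\psi)\,q(\psi)}{\prod_{j=1}^N(\lambda_j+\lambda_j'\psi)},\qquad\lambda_j,\lambda_j'\ge0,$$

with a polynomial $q$. It has at most $N$ poles in $\mathbb D$, all real, and $R(-i\rho_0)=1$.

Let $B$ be the Blaschke product of these poles. The function $RB$ is bounded away from $\pm1$. Near each of these points, it is either bounded or comparable in modulus to $|1\mp\zeta|^{-l\kappa}$ for a positive integer $l$. If $R\in L^2$, then $l\kappa<1/2$, so $RB\in H^2$. The proof of (3.8), with evaluation at $-i\rho_0$, gives $\Delta_N\ge\sqrt{1-\rho_0^2}\,\rho_0^N$.

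To compare the factors, put $\chi=2\arctan\rho_K$, so that $\sin\chi=1/s$. The function $F(\tau)=\arcsin(\sin\chi\sin\tau)$ is strictly concave on $[0,\pi/2]$, because

$$F'(\tau)=\frac{\sin\chi\cos\tau}{\sqrt{\cos^2\chi+\sin^2\chi\cos^2\tau}}$$

is strictly decreasing. Its endpoint values are $0$ and $\chi$. Therefore

$$\delta=F(\pi/2-\alpha_1)+F(\pi/2-\alpha_2)\ge\frac{2\chi}\pi(\pi-\gamma),$$

with equality exactly when $\gamma=0$. This is the asserted comparison. Q.E.D.

We return to the setting of [7]. The LME-HS iteration matrix is $F_\theta(W^{-1}T)$, where

$$F_\theta(\mu)=\frac{\mu(1-\mu\tan\theta)}{\tan\theta+\mu},\qquad0<\theta<\frac\pi2 .$$

**Corollary 3.1.** Let $W$ be symmetric positive definite and $T$ symmetric, not necessarily commuting. Suppose the eigenvalues of $W^{-1}T$ lie in $[\mu_{\min},\mu_{\max}]$, where $0\le\mu_{\min}<\mu_{\max}$, and let $\rho$ be the number (1.3). Take $\alpha_1=\alpha_2=0$, $\phi_1=\arctan\mu_{\min}$ and $\phi_2=\arctan\mu_{\max}$. Then (3.10) satisfies (3.2) with $r=\rho<\sqrt2-1$. In contrast, for every $\theta\in(0,\pi/2)$,

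$$\max_{\mu_{\min}\le\mu\le\mu_{\max}}|F_\theta(\mu)|\ge\rho^2 .$$

*Proof.* The matrices

$$W_1=\frac{\sin\phi_2\,W-\cos\phi_2\,T}{\sin\delta},\qquad W_2=\frac{\cos\phi_1\,T-\sin\phi_1\,W}{\sin\delta}$$

are symmetric positive semi-definite, and the pairs in the statement are exactly those of $\mathcal C(K)$. Theorem 3.3 gives $s=1/\sin(\delta/2)$ and $\rho_K=\tan(\delta/4)$, where $\delta<\pi/2$.

Starting from zero, $k$ LME-HS steps form a real-solve algorithm with $2k$ solves. For commuting pairs, its relative Euclidean residual is at most $(\max|F_\theta|)^k$. Apply (3.7) with $G=I$ and let $k\to\infty$. Q.E.D.

**Remark 3.1.** An LME-HS step solves with two complex right-hand sides, or four real ones. For this work its worst-case factor is at least $\rho^2$, whereas TSE gives $\rho^4$ and needs one factorization instead of two. In this symmetric case the TSE factor coincides with that of PGSOR [5], and we do not claim the value (1.3) as new.

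**Remark 3.2.** Without any commutativity, the LME-HS spectral radius is $\max_j|F_\theta(\mu_j)|$, taken over the eigenvalues of $W^{-1}T$. The second case of [7, (3.1)] omits the endpoint values that appear in its proof. For $W=I$, $T=\operatorname{diag}(0,10)$ and $\theta=\pi/4$, it gives $(\sqrt2-1)^2$, while the spectral radius is $90/11$. We have therefore compared with $F_\theta$ directly.

## 4 Examples

The numbers below are evaluations of the proved formulas. No machine experiments are reported.

**Example 1.** Let $W+T$ be positive definite, and let both $W$ and $T$ have numerical range in $S(\alpha)$, where $\alpha<\pi/4$. Then

$$\theta^*=\frac\pi4,\qquad\rho_K=\sqrt{1+\cos2\alpha}-\sqrt{\cos2\alpha},\qquad\rho_0=\tan\frac{\pi^2}{8(\pi-2\alpha)}.$$

Table 1 lists both factors and the asymptotic number of solves per six digits, $N_6(r)=6\ln10/|\ln r|$.

Table 1. The TSE factor and the lower bound for pencil algorithms.

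| $\alpha$ | $\rho_K$ | $\rho_0$ | $N_6(\rho_K)$ | $N_6(\rho_0)$ |
|---|---|---|---|---|
| $0^\circ$ | 0.414 | 0.414 | 15.7 | 15.7 |
| $15^\circ$ | 0.435 | 0.510 | 16.6 | 20.5 |
| $30^\circ$ | 0.518 | 0.668 | 21.0 | 34.3 |
| $40^\circ$ | 0.667 | 0.854 | 34.1 | 87.6 |
| $44^\circ$ | 0.830 | 0.966 | 74.4 | 404.5 |

For $\alpha=\pi/4-\epsilon/2$, we get $\rho_K=1-\sqrt\epsilon+O(\epsilon)$ and $\rho_0=1-\epsilon+O(\epsilon^2)$. Thus TSE needs asymptotically $O(\epsilon^{-1/2})$ solves per digit, while pencil algorithms need $\Omega(\epsilon^{-1})$ in the worst case.

**Example 2.** Time-harmonic convection-diffusion problems lead to $A=H+S+i\omega M$. Here $H$ and $M$ are real symmetric positive definite, $S$ is real skew-symmetric, and $\omega>0$. Put $\tan\alpha=\|H^{-1/2}SH^{-1/2}\|_2$. With $\alpha_1=\alpha$ and $\alpha_2=0$, formula (1.4) shows that (3.10) converges with factor at most

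$$\sqrt{1+\cos^2\alpha}-\cos\alpha .$$

This bound is less than one for every $S$, and it is independent of $\omega$ and $M$.

**Example 3.** Theorem 3.2 also applies to cones other than (3.9). Let $W$ be symmetric positive definite and $T$ skew-symmetric, with $\|W^{-1/2}TW^{-1/2}\|_2\le\eta$, where $0<\eta<1$. The corresponding cone is

$$K=\{(w,t):\ w\in\mathbb R,\ t\in i\mathbb R,\ |t|\le\eta w\}.$$

A test ellipse must have $w=w_0+w_1(\zeta+\zeta^{-1})/2$ and $t=t_1(\zeta-\zeta^{-1})/2$. The equation $a(y(ir))=0$ means that $w_1=0$ and $t_1=2rw_0/(1+r^2)$. A test ellipse therefore exists exactly when $2r/(1+r^2)\le\eta$, and

$$\rho_K=\frac\eta{1+\sqrt{1-\eta^2}}.$$

Its square is the classical optimal SOR factor for the equivalent real two-by-two block system.

## 5 Conclusions

The symmetry, semi-definiteness and commutativity assumed in the LME-HS convergence theorem can be replaced by (1.2) if the iteration is replaced by the TSE method. On every admissible class with $\rho_K>0$, one real factorization suffices to attain the smallest worst-case residual of deterministic real-solve algorithms, up to a factor depending only on $\rho_K$. For sectorial classes the method is the explicit recurrence (3.10), and it is strictly faster in the worst case than every pencil algorithm as soon as a sector angle is positive.

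For a general cone, the optimal family comes from an existence proof and may use all earlier vectors. The lower bounds allow the dimension to grow with the number of queries. They do not cover randomized algorithms, indefinite solves, or solves with matrices outside the span of $W,W^T,T,T^T$, such as shifts by the identity.
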